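# The Total Cost of Strongly Constrained Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic conditional gradient methods aim to solve semidefinite programs (SDPs) with $m$ constraints at a cost that does not grow with $m$. Their guarantees treat each eigenvector computation as one oracle call. We charge every product of a single constraint matrix with a vector, and determine the resulting complexity, up to logarithmic factors, when $m\ge\varepsilon^{-2}$. Making the $p$-th power mean of the violations at most $\varepsilon$ takes $\tilde\Theta(\varepsilon^{-3})$ products for every $1\le p\le3$, however large $m$ is. For $p>3$, the cost grows as $m^{(p-3)/(p-2)}$ until it reaches $\varepsilon^{-p}$. Satisfying every constraint within $\varepsilon$ takes $\tilde\Theta(m/\varepsilon)$ products, the cost of evaluating the constraints once on the low-rank solution. The upper bounds come from a method that evaluates each constraint in proportion to the accuracy required of it. The lower bounds hold for all adaptive randomized algorithms.

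## 1 INTRODUCTION

Let $\mathcal W=\{W\in\mathbb S^{d\times d}:W\succeq0,\ \operatorname{Tr}W=1\}$. We study feasible SDPs

$$
\mathrm{OPT}=\min_{W\in\mathcal W}\ \langle X,W\rangle\quad\text{subject to}\quad\langle A_i,W\rangle\le b_i,\quad i=1,\dots,m,\tag{1}
$$

where $X$ and the $A_i$ have operator norm at most one. Every SDP with bounded trace takes this form after rescaling and adding a slack coordinate. For $p\in[1,\infty]$, we measure infeasibility by

$$
V_p(W)=\Big(\frac1m\sum_{i=1}^m\big(\langle A_i,W\rangle-b_i\big)_+^p\Big)^{1/p},
$$

with $V_\infty$ the largest violation. The usual measure for conditional gradient methods (CGMs), the Euclidean distance to the constraint set, is $\sqrt m\,V_2$.

An algorithm accesses the matrices through **products**. It chooses a vector $v$ and one of $X,A_1,\dots,A_m$, and receives that matrix times $v$.

### Application Focus: Can the Cost Be Independent of $m$?

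Dresdner et al. (2022) call (1) *strongly constrained* when $m$ is large. Their CGM samples one constraint per iteration and needs $O(\varepsilon^{-2})$ iterations. That bound is asymptotic in $\varepsilon$ for fixed $m$, and one of its constants contains $m^2$. Each iteration also computes an eigenvector of a combination of all the constraints sampled so far. This leaves open how much work the problem requires in total, and which notions of feasibility allow a cost independent of $m$.

**Contributions.** For $m\ge\varepsilon^{-2}$, we show that the number of products needed to reach objective value $\mathrm{OPT}+\varepsilon$ and $V_p\le\varepsilon$ is, up to logarithmic factors,

$$
T_p(m,\varepsilon)=
\begin{cases}
\varepsilon^{-3},&1\le p\le3,\\[2pt]
\min\big\{\varepsilon^{-3}(m\varepsilon^2)^{\frac{p-3}{p-2}},\ \varepsilon^{-p}\big\},&3<p<\infty,\\[2pt]
m/\varepsilon,&p=\infty.
\end{cases}\tag{2}
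$$

▷ We give an algorithm that uses $\tilde O(\sum_i\|A_i\|/\varepsilon+\varepsilon^{-3})$ products, given bounds on the norms (Theorem 4.1). A constraint needed only to tolerance $\tau\geq\varepsilon$ therefore adds $\tilde O(1/\tau)$ to the cost.

▷ Sampling constraints at several tolerances then attains (2) for every $p$ (Corollary 4.1). The algorithm also solves separable finite-sum problems over $\mathcal W$ with $\tilde O(\varepsilon^{-3})$ products (Corollary 4.2).

▷ We prove matching lower bounds for every $p$ (Theorem 5.1).

| Method | Cost for $p=2$ | Cost for $p=\infty$ |
|---|---|---|
| Sketched multiplicative weights (Baes et al., 2013; Carmon et al., 2019a) | $m\varepsilon^{-5/2}$ | $m\varepsilon^{-5/2}$ |
| The same, combined with constraint sampling and stochastic linear solvers | $\varepsilon^{-4}$ | $m\varepsilon^{-2}$ |
| *This paper, upper and lower bounds* | $\varepsilon^{-3}$ | $m\varepsilon^{-1}$ |

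*Table 1: Number of products for $m\ge\varepsilon^{-2}$, without logarithmic factors. The second row combines published tools and is included as a stronger baseline.*

## 2 RELATED WORK

**CGM for Composite Objectives.** Yurtsever et al. (2018) handle affine constraints by homotopy smoothing. Vladarean et al. (2020), Akhtar and Rajawat (2021) and Dresdner et al. (2022) sample the constraints. Asgari and Neely (2023) treat non-smooth functional constraints. These works count samples and linear minimizations. Our lower bounds apply to any implementation of them that accesses the matrices through products.

**Matrix Multiplicative Weights.** Arora and Kale (2007) sketch matrix exponentials to solve SDPs. Baes et al. (2013) and Carmon et al. (2019a) apply an exponential to $\tilde O(\varepsilon^{-2})$ vectors. Garber and Hazan (2012) give algorithms and lower bounds for entrywise access under Frobenius-norm bounds. We compute exponentials by combining rational approximation (Saff et al., 1976; Orecchia et al., 2012) with stochastic shift-and-invert solvers (Garber and Hazan, 2015; Garber et al., 2016).

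**Variance Reduction.** Our basic iteration is mirror-prox (Nemirovski, 2004). We estimate traces with Hutch++ (Meyer et al., 2021), which Song and Zhang (2026) use for SDPs in the interior-point setting. Estimating differences along a binary tree comes from dynamic trace estimation (Woodruff et al., 2022), where slow movement of the matrices is an assumption. We enforce slow movement by averaging with earlier iterates, an entropic and nested form of Krasnoselskii–Mann or Lookahead averaging (see Chavdarova et al., 2021). Sampling from the difference of two dual iterates is due to Carmon et al. (2019b).

**Sampling and Lower Bounds.** Aaronson (2007) shows that a density matrix can be learned from few sampled measurements. We use the sharper generalization bound of Srebro et al. (2010). Our lower bound builds on the difficulty of estimating the trace of one Gaussian matrix (Woodruff et al., 2022). The additional step is to make a feasible SDP that forces a solver to estimate many such traces.

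## 3 PRELIMINARIES

**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and nuclear norms. We write $\mathcal AW=(\langle A_i,W\rangle)_i$ and $\mathcal A^*y=\sum_iy_iA_i$. The probability simplex in $\mathbb R^m$ is $\mathcal Y$. The letter $C$ denotes sufficiently large absolute constants. Arithmetic is exact, and $\varepsilon\le1/2$.

**Optimality Conditions.** We call $W\in\mathcal W$ an *$(\varepsilon,p)$-solution* of (1) if

$$
\langle X,W\rangle\le\mathrm{OPT}+\varepsilon\qquad\text{and}\qquad V_p(W)\le\varepsilon.
$$

The algorithm must output $W$ explicitly, either as a matrix or through a factor.

### 3.1 Smoothing

Our algorithm addresses the composite problem

$$
F^\star=\min_{W\in\mathcal W}\big\{F(W)\triangleq g(\mathcal AW)\big\},\qquad g(a)=\max_{y\in\mathcal Y}\ \langle y,a\rangle-\psi(y).\tag{3}
$$

Here $\psi$ is a known proper closed convex function that is finite at some point of $\mathcal Y$ with full support. The function $g$ is 1-Lipschitz in $\ell_\infty$. Taking $\psi(y)=\langle b,y\rangle$ gives $F(W)=\max_i(\langle A_i,W\rangle-b_i)$.

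For $z=(Z,y)$, put

$$
\|z\|^2=\|Z\|_1^2+\|y\|_1^2,\qquad G(z)=(\mathcal A^*y,-\mathcal AZ).
$$

The dual norm is $\|(M,a)\|_*^2=\|M\|^2+\|a\|_\infty^2$. The linear map $G$ satisfies $\langle G(z),z\rangle=0$ and $\|G(z)\|_*\le\|z\|$. For some $\kappa=O(\log(3md))$, martingale differences satisfy (Juditsky and Nemirovski, 2008)

$$
\mathbb E\Big\|\sum_je_j\Big\|_*^2\le\kappa\sum_j\mathbb E\|e_j\|_*^2.\tag{4}
$$

On $\mathcal W\times\mathcal Y$, let $\Omega(z)=\operatorname{Tr}Z\log Z+\sum_iy_i\log y_i$, and let $D$ be its Bregman divergence. Pinsker's inequality gives $D(u\|z)\ge\frac12\|u-z\|^2$. For a smoothing parameter $\mu>0$, define

$$
\Psi(z)=\psi(y)+\mu\Omega(z),\qquad
\operatorname{Prox}(z,v)=\arg\min_{u\in\mathcal W\times\mathcal Y}\ \langle v,u\rangle+\Psi(u)+2D(u\|z).
$$

Prox maps points of full support to points of full support. For any offset $\beta$, the smoothed saddle-point problem with operator $G+\beta$ has a unique solution $u=u(\beta)$. By optimality and skew-symmetry,

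$$
\langle G(w)+\beta,w-u\rangle+\Psi(w)-\Psi(u)\ge\tfrac\mu2\|w-u\|^2\quad\text{for all }w\in\mathcal W\times\mathcal Y.\tag{5}
$$

The *mixture* $\bar z$ of points $z_j$ with convex weights $\pi_j$ is $\exp(\sum_j\pi_j\log z_j)$, normalized in each block. It satisfies

$$
\sum_j\pi_jD(u\|z_j)=D(u\|\bar z)+\sum_j\pi_jD(\bar z\|z_j).\tag{6}
$$

Indeed, the left side minus $D(u\|\bar z)$ does not depend on $u$, and we may evaluate it at $u=\bar z$.

**Representation.** Each matrix iterate has the form $Z\propto\exp(-\mathcal A^*h)$, and we store only $h$. Mixtures average these vectors. If the matrix part of $v$ is $\mathcal A^*\hat y$, then Prox replaces $h$ by $(2h+\hat y)/(2+\mu)$. Neither operation needs a product.

**Numerical Errors.** Subroutines run with error and failure probability $\zeta=(\varepsilon/(3md))^{C}$, at a cost polylogarithmic in $1/\zeta$. We write $\varsigma$ for any quantity bounded by $\zeta$ times a fixed polynomial in $m,d,1/\varepsilon$. In the analysis, a call that fails is replaced by an exact answer. This changes the run with probability at most $\varsigma$. Until Corollary 4.1, $\tilde O$ hides powers of $\log(3md/\varepsilon)$.

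## 4 ALGORITHM & CONVERGENCE

### 4.1 Mirror-Prox with Constraint-Wise Accuracy

Set $\Lambda=\log(3md)$ and $\mu=\varepsilon/\Lambda$, and choose $K=2^J\in[48/\mu,96/\mu)$. The remaining parameters are

$$
R=\lceil\log_2(\Lambda/\varepsilon^2)\rceil,\qquad\alpha=\frac1{2J},\qquad\rho=C(J^2+\kappa+R).
$$

For $t\ge1$, let $\ell(t)$ be the largest power of two dividing $t$, and let $t^-=t-\ell(t)$. The routine $\operatorname{Diff}(z,z';k)$ estimates $G(z')-G(z)$ to relative accuracy $1/k$, using fresh randomness.

**Algorithm 1**

1. Set $z^0=(I/d,\mathbf 1/m)$ and $v^0=\operatorname{Diff}(0,z^0;\rho K)$.
2. For each epoch $r=0,\dots,R-1$:
   - Set $(z_0,v_0)=(z^r,v^r)$.
   - For $t=0,\dots,K-1$:
     - If $t\ge1$, let $z_t$ be the mixture of $z_{t^-}$ and $z_{t-1}^+$ with weights $\alpha$ and $1-\alpha$. Set $v_t=v_{t^-}+\operatorname{Diff}(z_{t^-},z_t;\rho\ell(t))$.
     - Set $w_t=\operatorname{Prox}(z_t,v_t)$.
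     - Set $\tilde v_t=v_t+\operatorname{Diff}(z_t,w_t;\rho)$ and $z_t^+=\operatorname{Prox}(z_t,\tilde v_t)$.
   - Let $z^{r+1}$ be the uniform mixture of $z_0^+,\dots,z_{K-1}^+$.
   - Set $v^{r+1}=v^r+\operatorname{Diff}(z^r,z^{r+1};\rho K)$.
3. Round the matrix part of $z^R$ to low rank (Appendix D).

### 4.2 Estimator Error Bounds

The first lemma applies a matrix exponential at a cost that depends on the sparsity of $h$.

**Lemma 4.1.** *Let $H=\mathcal A^*h$, where $h$ has $s$ nonzero entries and $\|h\|_1\le B$ for some $B\ge1$. With $\tilde O(s+B^2)$ products, we can find $\theta$ with $1\le\lambda_{\min}(H)-\theta\le4$. At the same cost, we can apply $E=e^{-(H-\theta I)}$ or $E^{1/2}$ to a vector with error at most $\zeta$. Each call fails with probability at most $\zeta$.*

We call each such use of $E$ or $E^{1/2}$ an *exponential application*. From now on, bounds $\|A_i\|\le\lambda_i\le1$ are given.

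**Lemma 4.2.** *For iterates $z,z'$ and $k\ge1$, we can implement $\operatorname{Diff}(z,z';k)$ so that its error $e$ satisfies, conditionally on the past,*

$$
\|\mathbb Ee\|_*\le\varsigma,\qquad(\mathbb E\|e\|_*^2)^{1/2}\le\|z'-z\|/k+\varsigma.
$$

*It uses $\tilde O(k)$ calls to Lemma 4.1 and $\tilde O(k(1+\sum_i\lambda_i))$ further products in expectation. Its matrix part is $\mathcal A^*\hat x$, where $\hat x$ has $O(\kappa k^2)$ nonzero entries and $\|\hat x\|_1\le2$. The same holds for $(z,z')=(0,z^0)$.*

See Appendices A and B for the proofs.

**Discussion.** When $k\lambda_i$ is small, the estimator usually skips $A_i$ and reweights the result when it does evaluate it. This is what allows the cost to depend on $\sum_i\lambda_i$. The sparsity of $\hat x$ keeps the exponentials cheap even when $m$ is very large.

### 4.3 Analysis of One Epoch

Let $\beta_r=v^r-G(z^r)$ be the estimation error at the start of epoch $r$.

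**Lemma 4.3.** *There is a random variable $\Xi_r$ with $\mathbb E\,\Xi_r\le\varsigma$ such that, simultaneously for all offsets $\beta$ and $u=u(\beta)$,*

$$
D(u\|z^{r+1})\le\frac18D(u\|z^r)+\frac{\|\beta_r-\beta\|_*^2}{\mu^2}+\Xi_r.
$$

See Appendix C for the proof.

**Discussion.** By (6), each mixing step produces a negative term proportional to $\|z_t-z_{t^-}\|^2$. These terms pay for all the noise introduced within the epoch. Because the inequality holds for all $\beta$ at once, we can apply it to the final error $\beta_R$, which is not yet determined during the epoch.

### 4.4 Convergence Rates

**Theorem 4.1.** *For Problem (3), Algorithm 1 returns $W\in\mathcal W$ of rank $\tilde O(1/\varepsilon)$ and a number $\hat F$ such that*

$$
\mathbb E[F(W)-F^\star]\le C\varepsilon,\qquad\mathbb E|\hat F-F^\star|\le C\varepsilon.
$$

*Its expected number of products is*

$$
\tilde O\Big(\frac1\varepsilon\sum_{i=1}^m\lambda_i+\frac1{\varepsilon^3}\Big).
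$$

The proof is in Appendix D. In the following corollaries, $\tilde O$ hides powers of $\log(d/\varepsilon)$ whose exponents and constants may depend on $p$. It hides powers of $\log m$ only when $p=\infty$.

**Corollary 4.1.** *Let $p\in[1,\infty]$ and $m\ge\varepsilon^{-2}$. With probability at least $0.9$, we can compute an $(\varepsilon,p)$-solution of (1) of rank $\tilde O(1/\varepsilon)$ using at most $\tilde O(T_p(m,\varepsilon))$ products.*

**Corollary 4.2.** *Let $g_1,\dots,g_m:\mathbb R\to\mathbb R$ be known, convex and 1-Lipschitz. With probability at least $0.9$, we can minimize $\frac1m\sum_ig_i(\langle A_i,W\rangle)$ over $\mathcal W$ to accuracy $\varepsilon$ using at most $\tilde O(\varepsilon^{-3})$ products.*

Both are proved in Appendix E.

**Discussion.** Corollary 4.1 requires neither a Slater point nor a bound on the Lagrange multipliers. Corollary 4.2 covers the separable Lipschitz template of Dresdner et al. (2022) over $\mathcal W$, since smooth terms are Lipschitz on bounded intervals.

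The work outside the products is also modest. For (1), it consists of vector operations, $\tilde O(1/\varepsilon)$ closed-form dual updates, and orthogonalizations of total cost $\tilde O(d/\varepsilon^2)$. If each matrix has at most $s$ nonzero entries, the arithmetic cost is $\tilde O((s+d)\varepsilon^{-3})$ for $p=2$, and $\tilde O(ms/\varepsilon+(s+d)\varepsilon^{-3})$ for $p=\infty$.

## 5 LOWER BOUNDS

**Theorem 5.1.** *Fix $p\in[1,\infty]$, and let $\varepsilon$ be sufficiently small. Suppose $m\ge\varepsilon^{-2}$ and $d\ge1/\varepsilon$. If $p=\infty$, suppose also that $\log m\le\varepsilon^{-1/4}$. Any randomized algorithm that returns an $(\varepsilon,p)$-solution of every feasible instance with probability at least $0.9$ needs $\tilde\Omega(T_p(m,\varepsilon))$ products in the worst case. This holds even if $X=0$.*

The proof is in Appendix F. Taking $p=1$ and $g_i(a)=(a-b_i)_+$ shows that Corollary 4.2 is also optimal up to logarithmic factors.

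**Discussion.** For finite $p$, an elementary maximization gives

$$
T_p(m,\varepsilon)=\max_{\varepsilon\le\tau\le1}\ \frac{\min\{m,\ \tau^{-2}(\tau/\varepsilon)^p\}}{\tau}.\tag{7}
$$

Each factor appears in the hard instance. About $\tau^{-2}$ constraints can each demand an independent correction of size $\tau$. They cannot be ignored if they form a fraction $(\varepsilon/\tau)^p$ of all constraints. Deciding whether a given constraint is one of them takes about $1/\tau$ products. For large $m$, the total is $\tau^{p-3}\varepsilon^{-p}$. Thus small violations determine the cost when $p<3$, and large, rare violations determine it when $p>3$.

## 6 CONCLUSION

We determined the number of products needed to solve a strongly constrained SDP, for every power mean of the violations. The cost is $\tilde\Theta(\varepsilon^{-3})$ for root mean square feasibility and $\tilde\Theta(m/\varepsilon)$ for uniform feasibility, with a transition at $p=3$.

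These are worst-case bounds under operator-norm normalization. They do not exclude faster methods for structured families such as triangle inequalities. We did not optimize logarithmic factors or run experiments. The algorithm revisits sampled constraints, and we do not know whether a single pass can attain the same cost. The regime $m\ll\varepsilon^{-2}$ is not settled here.

---

# Supplementary Material

## A Proof of Lemma 4.1

**Linear systems.** Let $M=H+cI$ satisfy $I\preceq M\preceq LI$, where $L\ge B$. Draw $i$ with probability $|h_i|/\|h\|_1$, and set $\hat H=\|h\|_1\operatorname{sign}(h_i)A_i$. Then $\mathbb E\hat H=H$ and $\|\hat H\|\le L$.

To solve $Mx^\star=r$, start at $x=0$ and iterate $x^+=x-\eta((\hat H+cI)x-r)$ with $\eta=1/(32L^2)$. Each step uses one product, and

$$
\mathbb E\|x^+-x^\star\|^2\le(1-\eta)^2\|x-x^\star\|^2+\eta^2L^2\|x\|^2
\le(1-\eta)\|x-x^\star\|^2+\frac\eta{16}\|x^\star\|^2.
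$$

After $\lceil3/\eta\rceil$ steps, the mean squared error is at most $\|x^\star\|^2/8$. Compute the exact residual with $s$ products and repeat on the residual system. By Markov's inequality, $O(\log(1/\zeta))$ repetitions give relative error $\zeta$ with probability $1-\zeta$. The cost is $\tilde O(s+L^2)$.

**The shift.** Start at $\theta=-B-2$, and write $\Gamma=\lambda_{\min}(H)-\theta$. Running $O(\log(d/\zeta))$ power iterations on $(H-\theta I)^{-1}$ from a Gaussian vector gives $\hat\Gamma\in[\Gamma/2,\Gamma]$ with probability $1-\zeta$. Stop if $\hat\Gamma\le2$, and otherwise increase $\theta$ by $\hat\Gamma/2$. Each increase keeps $\Gamma\ge1$ and multiplies it by at most $3/4$. After $O(\log(2B))$ rounds, we stop with $\Gamma\in[1,4]$.

**The exponential.** For every sufficiently large $l$, there is a polynomial $\pi_l$ of degree $l$ with

$$
\sup_{x\ge0}\big|e^{-x}-\pi_l\big((1+x/l)^{-1}\big)\big|\le Cl2^{-l}
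$$

(Saff et al., 1976; see Orecchia et al., 2012). It is bounded on $[0,1]$, so its coefficients are $2^{O(l)}$. For an input vector $v$, take $l=O(\log((2+\|v\|)/\zeta))$, and substitute $H-\theta I$ or $(H-\theta I)/2$ for $x$. Evaluation requires $l$ linear solves with $L=O(B+l)$, each to relative accuracy $2^{-O(l)}$. Our inputs are unit or Gaussian vectors, so their norms affect only the logarithmic factors. ∎

## B Proof of Lemma 4.2

We first record a simultaneous form of Hutch++ that tolerates numerical errors. Below, the *RMS error* of a vector estimate is the root mean square of its $\ell_\infty$ error.

**Lemma B.1.** *Let $\Delta$ be symmetric, and let $B_1,\dots,B_n$ be symmetric with norm at most one. Suppose we can apply $\Delta$ with error $\zeta$. Using $O(q)$ such applications and $O(q)$ products with each $B_i$, we can estimate $(\langle B_i,\Delta\rangle)_i$ with bias $\varsigma$ and RMS error at most $C\log(2n)\|\Delta\|_1/q+\varsigma$.*

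*Proof.* Let $\Gamma$ be a standard Gaussian $d\times(2q+1)$ matrix, and let $Y$ be the computed value of $\Delta\Gamma$. Let $P=QQ^T$ project onto the range of $Y$, where $Q$ has orthonormal columns. If $q\ge d$, take $P=I$ instead.

Following Halko et al. (2011), write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ is a best rank-$q$ approximation with eigenvector matrix $V$. Put $T=(V^T\Gamma)^\dagger V^T$. Then $\Delta_1\Gamma T=\Delta_1$ and $\mathbb E\|T\|_F^2=1$, and $T$ is independent of $\Delta_2\Gamma$. We have

$$
\|(I-P)\Delta\|_F\le\|\Delta-YT\|_F\le\|\Delta_2\|_F+\|\Delta_2\Gamma T\|_F+\|Y-\Delta\Gamma\|\,\|T\|_F.
$$

Since $\|\Delta_2\|_F\le\|\Delta\|_1/\sqrt q$, it follows that

$$
\big(\mathbb E\|(I-P)\Delta\|_F^2\big)^{1/2}\le2\|\Delta\|_1/\sqrt q+\varsigma.\tag{8}
$$

With fresh standard Gaussian vectors $\xi_j$, return

$$
\langle B_iQ,\Delta Q\rangle+\frac1q\sum_{j=1}^q\xi_j^TB_i(I-P)\Delta\xi_j.
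$$

Given $P$, the exact value of this expression is unbiased and has variance at most $2\|(I-P)\Delta\|_F^2/q$. Its error is a quadratic polynomial in Gaussians, so its $L^r$ norm is at most $r-1$ times its $L^2$ norm. Taking $r=2+\log n$ bounds the maximum over $i$. Now apply (8). Inexact evaluation adds $\varsigma$. ∎

**The matrix part.** Let $x=y'-y$. Average $\lceil4\kappa k^2\rceil$ independent copies of $\|x\|_1\operatorname{sign}(x_i)\mathbf e_i$, where $i$ has probability $|x_i|/\|x\|_1$. The average $\hat x$ is unbiased and has $\|\hat x\|_1\le\|x\|_1$. By (4),

$$
\mathbb E\|\mathcal A^*(\hat x-x)\|^2\le\|x\|_1^2/k^2.
$$

It remains to estimate $\mathcal A(Z'-Z)$ with RMS error $\delta/k+\varsigma$, where $\delta=\|Z'-Z\|_1$.

**Step 1: Matching the traces.** Lemma 4.1 lets us apply $E=NZ$ and $E'=N'Z'$, with $N,N'$ unknown. Medians of trace estimates from Lemma B.1, with constant $q$, let us rescale so that $N,N'\in[0.9,1.1]$. For $\Delta=cE'-E$ and $\tau=\operatorname{Tr}\Delta$, we have

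$$
\Delta=\tau Z'+N(Z'-Z),\qquad\|\Delta\|_1\le|\tau|+1.1\delta.\tag{9}
$$

Start at $c=1$. Use a median to find $\hat\tau$ with $|\hat\tau-\tau|\le0.1\|\Delta\|_1+\varsigma$, and replace $c$ by $c-\hat\tau$. The new trace satisfies

$$
|\tau-N'\hat\tau|\le0.1|\tau|+0.11(|\tau|+1.1\delta)+\varsigma\le\tfrac14(|\tau|+\delta)+\varsigma.
$$

After $O(\log(1/\zeta))$ repetitions, $\|\Delta\|_1\le3\delta+\varsigma$. We condition on this step from now on.

**Step 2: Removing the normalizations.** Let $\hat N_1,\hat N_2,\dots$ be independent estimates of $N$ from Lemma B.1, with standard deviation $\eta\le C/q+\varsigma\le0.1$. Estimate $1/N$ by

$$
\sum_{l=0}^{\lceil\log(1/\zeta)\rceil}\ \prod_{j=1}^l(1-\hat N_j).
$$

The bias is $\varsigma$. The $l$-th product has variance at most $l\eta^2(0.03)^{l-1}$, so the sum has standard deviation at most $2\eta$. Treat $1/N'$ in the same way. By (9),

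$$
\langle B_i,Z'-Z\rangle=\frac1N\Big(\langle B_i,\Delta\rangle-\operatorname{Tr}\Delta\cdot\frac1{N'}\cdot\langle B_i,E'\rangle\Big).
$$

Estimate the five quantities on the right independently, for up to $m$ matrices $B_i$ of norm at most one. The two that involve $\Delta$ have size $O(\delta)+\varsigma$ and RMS error $O(\delta\log(2m)/q)+\varsigma$. The other three have size $O(1)$ and RMS error $O(\log(2m)/q)+\varsigma$. For $q\ge C\log(2m)$, independence gives bias $\varsigma$ and RMS error

$$
O\big(\delta\log(2m)/q\big)+\varsigma.\tag{10}
$$

**Step 3: Constraint-wise accuracy.** Raise each $\lambda_i$ to at least $1/m$, and round it up to a power of two. The new sum is at most $2(1+\sum_i\lambda_i)$, and there are $n_c=O(\log(2m))$ distinct values. For the class with value $\lambda$, put $B_i=A_i/\lambda$ and $x=k\lambda\sqrt{n_c}$.

- If $x>1/2$, run Step 2 with $q=\lceil Cx\log(2m)\rceil$. By (10), the RMS error is at most $\delta/x+\varsigma$.
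- If $x\le1/2$, run Step 2 with $q=\lceil C\log(2m)\rceil$, but only with probability $4x^2$. Divide the result by $4x^2$, and return zero if the step is not run. The mean is unchanged. Before reweighting, the estimate has root mean square at most $2\delta+\varsigma$, so the RMS error is at most $\delta/x+\delta+\varsigma\le2\delta/x+\varsigma$.

In both cases, each matrix in the class is used $\tilde O(k\lambda)$ times in expectation. Multiply the estimates by $\lambda$ and add the squared errors over the classes. The total RMS error is at most $2\delta/k+\varsigma$. Replacing $k$ by $2k$ gives the claim.

For $(0,z^0)$, replace Steps 1 and 2 by Lemma B.1 with $\Delta=I/d$. ∎

## C Proof of Lemma 4.3

Fix the epoch and $u=u(\beta)$. Write $P_t=D(u\|z_t)$ and $P_t^+=D(u\|z_t^+)$. Define

$$
\delta_t=\|z_t-z_{t^-}\|,\qquad\tilde\delta_t=\|w_t-z_t\|,\qquad M=\sum_{t=1}^{K-1}\delta_t^2+\sum_{t=0}^{K-1}\tilde\delta_t^2.
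$$

Let $e_t$ and $\tilde e_t$ be the errors of the Diff calls that define $v_t$ and $\tilde v_t$.

**One step.** Optimality of $z'=\operatorname{Prox}(z,v)$ gives, for every $u'$,

$$
\langle v,z'-u'\rangle+\Psi(z')-\Psi(u')\le2D(u'\|z)-2D(z'\|z)-(2+\mu)D(u'\|z').
$$

Apply this to $w_t$ with $u'=z_t^+$ and to $z_t^+$ with $u'=u$, and add. Pinsker's inequality and

$$
\langle\tilde v_t-v_t,w_t-z_t^+\rangle-\|w_t-z_t^+\|^2\le\tfrac14\|\tilde v_t-v_t\|_*^2\le\tfrac12\tilde\delta_t^2+\tfrac12\|\tilde e_t\|_*^2
$$

then yield

$$
\langle\tilde v_t,w_t-u\rangle+\Psi(w_t)-\Psi(u)+\mu P_t^+\le2(P_t-P_t^+)-\tfrac12\tilde\delta_t^2+\tfrac12\|\tilde e_t\|_*^2.\tag{11}
$$

**Telescoping.** Consider a dyadic block $[a,a+2\ell)$ with midpoint $t=a+\ell$, so that $t^-=a$. By (6), $P_t\le\alpha P_a+(1-\alpha)P_{t-1}^+-\alpha\delta_t^2/2$. Hence

$$
P_a-P_{a+2\ell-1}^+\ge(1-\alpha)(P_a-P_{t-1}^+)+(P_t-P_{t+\ell-1}^+)+\tfrac\alpha2\delta_t^2.
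$$

Apply this recursively, starting from $[0,K)$. Since $(1-\alpha)^J\ge1/2$, there are deterministic weights $\omega_t\in[1/2,1]$ such that

$$
\sum_t\omega_t(P_t-P_t^+)\le P_0-\frac\alpha4\sum_{t\ge1}\delta_t^2.\tag{12}
$$

**Separating the noise.** For $s\ge1$, let $I_s=[s,s+\ell(s))$. The error $e_s$ enters $v_t$ exactly when $t\in I_s$. Thus

$$
\tilde v_t=G(w_t)+\beta_r+\xi_t,\qquad\xi_t=\tilde e_t+\sum_{s:\,t\in I_s}e_s.
$$

By (5) and Young's inequality, the left side of (11) is at least

$$
\mu P_t^+-\frac{\|\beta_r-\beta\|_*^2}{2\mu}+\langle\xi_t,w_t-u\rangle.
$$

Put $\chi=\sum_t\omega_t\xi_t$, so that $\langle\chi,u-z_0\rangle\le\frac12\|\chi\|_*^2+P_0$. By (6), $\sum_t\omega_tP_t^+\ge\frac K2D(u\|z^{r+1})$. Summing (11) with weights $\omega_t$ and using (12) gives

$$
\frac{\mu K}2D(u\|z^{r+1})\le3P_0+\frac K{2\mu}\|\beta_r-\beta\|_*^2+\Xi,
$$

where

$$
\Xi=-\frac\alpha2M+\frac12\sum_t\|\tilde e_t\|_*^2+\frac12\|\chi\|_*^2-\sum_t\omega_t\langle\xi_t,w_t-z_0\rangle.
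$$

The variable $\Xi$ does not depend on $\beta$. Since $\mu K\ge48$, the inequality of the lemma holds with $\Xi_r=2\Xi/(\mu K)$.

**Bounding the expectation.** By Lemma 4.2,

$$
\mathcal V\triangleq\sum_s\ell(s)^2\,\mathbb E\|e_s\|_*^2+\sum_t\mathbb E\|\tilde e_t\|_*^2\le\frac2{\rho^2}\mathbb EM+\varsigma^2.
$$

The coefficient of $e_s$ in $\chi$ is at most $\ell(s)$. Centering the errors and applying (4) gives $\mathbb E\|\chi\|_*^2\le C\kappa\mathcal V+\varsigma$.

The point $w_t$ is determined before $\tilde e_t$ is drawn, and $z_s$ is determined before $e_s$ is drawn. So the terms $\langle\tilde e_t,w_t-z_0\rangle$ and $\langle e_s,z_s-z_0\rangle$ contribute only $\varsigma$ in expectation. The rest of the last sum in $\Xi$ satisfies

$$
\Big|\sum_s\sum_{t\in I_s}\omega_t\langle e_s,w_t-z_s\rangle\Big|\le\sum_s\ell(s)\|e_s\|_*\,a_s,
\qquad a_s^2\triangleq\frac1{\ell(s)}\sum_{t\in I_s}\|w_t-z_s\|^2.
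$$

For $t\in I_s$, the chain $t,t^-,(t^-)^-,\dots$ reaches $s$ within $J-1$ steps. Therefore

$$
\|w_t-z_s\|^2\le J\Big(\tilde\delta_t^2+\sum_{s':\,t\in I_{s'}\subsetneq I_s}\delta_{s'}^2\Big).
$$

The intervals $I_s$ containing a given index have distinct dyadic lengths. Summing the resulting geometric series gives $\sum_sa_s^2\le2JM$. By Cauchy–Schwarz and $M\le16K$,

$$
\mathbb E\,\Xi\le-\frac{\mathbb EM}{4J}+C\kappa\mathcal V+\sqrt{2J\mathcal V\,\mathbb EM}+\varsigma
\le\Big(-\frac1{4J}+\frac{2C\kappa}{\rho^2}+\frac{2\sqrt J}\rho\Big)\mathbb EM+\varsigma.
$$

The coefficient of $\mathbb EM$ is negative by the choice of $\rho$. ∎

## D Proof of Theorem 4.1

**Convergence.** Let $u=(U,x)=u(\beta_R)$ and $d_r=\mathbb ED(u\|z^r)$. We have $d_0\le\Lambda$, and Lemma 4.3 shows that every $d_r$ is finite.

The difference $\beta_{s+1}-\beta_s$ is the error of one Diff call with $k=\rho K$. Also, $\mathbb E\|z^{s+1}-z^s\|^2\le4(d_s+d_{s+1})$. Lemma 4.2 and Cauchy–Schwarz give

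$$
\mathbb E\|\beta_r-\beta_R\|_*^2\le\frac{16R}{\rho^2K^2}\sum_{s=r}^Rd_s+\varsigma\le\frac{\mu^2}{144}\sum_{s=r}^Rd_s+\varsigma.
$$

By Lemma 4.3,

$$
d_{r+1}\le\frac{d_r}8+\frac1{144}\sum_{s=r}^Rd_s+\varsigma.
$$

Multiply by $2^{r+1}$ and sum over $r<R$. For $\Sigma=\sum_{r=0}^R2^rd_r$, this gives $\Sigma-d_0\le(\frac14+\frac1{36})\Sigma+\varsigma$. Hence $d_R\le2\varepsilon^2+\varsigma$, and $\mathbb E\|z^R-u\|=O(\varepsilon)$.

The domain has diameter less than 3, so $\mathbb E\|\beta_R\|_*\le3(R+1)/(\rho K)+\varsigma=O(\varepsilon)$. Apply (5) with $w=(W^\star,y)$, where $W^\star$ solves (3), and maximize over $y$. This gives

$$
F(U)\le\langle x,\mathcal AW^\star\rangle-\psi(x)+\mu\Lambda+3\|\beta_R\|_*\le F^\star+\varepsilon+3\|\beta_R\|_*.
$$

Since $F$ is 1-Lipschitz in nuclear norm, $\mathbb E[F(Z^R)-F^\star]=O(\varepsilon)$.

Let $\hat a$ be the negative of the vector part of $v^R$, clipped to $[-1,1]^m$, and set $\hat F=g(\hat a)$. Then $|\hat F-F(Z^R)|\le\|\beta_R\|_*$.

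**Rounding.** Let $E=NZ^R$ be the matrix from Lemma 4.1, so that $N\ge e^{-4}$. Set $q=\lceil C\log(2m)/\varepsilon\rceil$, and compute the projector $P$ of Lemma B.1 for $\Delta=E$. With fresh Gaussian vectors $\xi_j$, form

$$
W_0=E^{1/2}\Big(P+\frac1q\sum_{j=1}^q(I-P)\xi_j\xi_j^T(I-P)\Big)E^{1/2}.
$$

This matrix has a factor with at most $3q+1$ columns, each obtained by one exponential application. Its mean is $E$. For $\|B\|\le1$, the conditional variance of $\langle B,W_0\rangle$ is

$$
\frac2q\big\|(I-P)E^{1/2}BE^{1/2}(I-P)\big\|_F^2\le\frac2q\|(I-P)E(I-P)\|_F^2,
$$

by Hölder's inequality for Schatten norms. As in Lemma B.1, (8) now shows that

$$
\mathbb E\max_{B\in\{I,A_1,\dots,A_m\}}|\langle B,W_0-E\rangle|\le N\varepsilon+\varsigma.
$$

Return $W=W_0/\operatorname{Tr}W_0$. Since

$$
|\langle A_i,W-Z^R\rangle|\le\frac{|\langle A_i,W_0-E\rangle|+|\operatorname{Tr}W_0-N|}N,
$$

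we obtain $\mathbb E[F(W)-F^\star]=O(\varepsilon)$. Both errors in the theorem are always at most 2, so subroutine failures add only $\varsigma$.

**Cost.** We have $\sum_{t<K}\ell(t)=JK/2$ and $\sum_{t<K}\ell(t)^2\le K^2$. The accuracy parameters of all Diff calls therefore satisfy

$$
\sum k=\tilde O(1/\varepsilon),\qquad\sum k^2=\tilde O(1/\varepsilon^2).
$$

By the second bound, all vectors $h$ are supported on $\tilde O(\varepsilon^{-2})$ indices. Each estimate is a sum of at most $R+J+2$ Diff outputs. The Prox and mixture formulas then preserve $\|h\|_1\le2(R+J+2)/\mu$. So each call to Lemma 4.1 costs $\tilde O(\varepsilon^{-2})$ products.

By the first bound, there are $\tilde O(1/\varepsilon)$ such calls, and $\tilde O((1+\sum_i\lambda_i)/\varepsilon)$ further products in expectation. ∎

## E Proofs of the Corollaries

For independent random signs $\epsilon_j$ and any indices $i_1,\dots,i_N$, the matrix Rademacher inequality gives

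$$
\mathbb E\sup_{W\in\mathcal W}\Big|\frac1N\sum_j\epsilon_j\langle A_{i_j},W\rangle\Big|\le\sqrt{\frac{2\log(2d)}N}.\tag{13}
$$

Each procedure below succeeds with probability at least $0.95$. Stopping it at 20 times the bound on its expected cost gives the stated worst-case budget and success probability.

### E.1 Proof of Corollary 4.1

**Handling the objective.** Suppose we have selected some of the constraints and multiplied each by a factor in $(0,1]$. For a level $c$, let $F_c(W)$ be the maximum of their residuals and $\langle X,W\rangle-c$. Then $F_c^\star\le0$ whenever $c\ge\mathrm{OPT}$.

Given $\eta>0$, bisect on $c\in[-2,1]$, running Theorem 4.1 with accuracy $\eta/(C\log(2/\eta))$. By Markov's inequality and a union bound, with probability $0.99$ both errors are at most $\eta/3$ in every call. Accept $c$ if $\hat F\le\eta/3$. Every tested $c\ge\mathrm{OPT}$ is accepted, and each accepted level comes with a matrix satisfying $F_c(W)\le\eta$.

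We therefore find $W$ with $\langle X,W\rangle\le\mathrm{OPT}+2\eta$ and with every scaled residual at most $\eta$. For $p=\infty$, select all constraints without scaling and take $\eta=\varepsilon/2$. The cost is $\tilde O(m/\varepsilon+\varepsilon^{-3})=\tilde O(m/\varepsilon)$.

**Generalization.** We use the following case of Theorem 1 in Srebro et al. (2010). Suppose a loss takes values in $[0,1]$ and is $H$-smooth in the prediction, and the class of predictors has worst-case Rademacher complexity $\mathcal R_N$. With probability $1-\delta$ over $N$ independent samples, every predictor with zero empirical loss has expected loss at most

$$
C\big(H\mathcal R_N^2\log^3N+\log(1/\delta)/N\big).
$$

Choose a smooth step function of the residual that is zero below $\tau$ and one above $2\tau$, so that $H=O(\tau^{-2})$. By (13), any $W$ that satisfies the sampled constraints within $\tau$ violates at most a fraction

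$$
\frac{C\big(\log(2d)\log^3N+\log(1/\delta)\big)}{\tau^2N}\tag{14}
$$

of all constraints by more than $2\tau$.

**Sampling at several tolerances.** Let $p<\infty$ and $\eta=\varepsilon/(C\log(2/\varepsilon))$. For each $\tau_j=2^j\eta\le1$ with $j\ge0$, sample

$$
N_j=\tilde O\big(\tau_j^{-2}(\tau_j/\eta)^p\big)
$$

constraints uniformly, or take all of them if $N_j\ge m$. Choose the logarithmic factor so that (14) is at most $(\eta/\tau_j)^p$ at every level, with total failure probability $0.01$. Multiply the constraints of level $j$ by $\eta/\tau_j$, and run the bisection on the union of all levels.

The output satisfies the constraints of level $j$ within $\tau_j$. Thus at most a fraction $(\eta/\tau_j)^p$ of all constraints have violation in $(2\tau_j,4\tau_j]$. Since (1) is feasible, no violation exceeds 2. Consequently,

$$
V_p(W)^p\le(2\eta)^p+\sum_j(4\tau_j)^p(\eta/\tau_j)^p\le\varepsilon^p.
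$$

The constraints of level $j$ have $\lambda_i=\eta/\tau_j$. By Theorem 4.1 and (7), the cost is

$$
\tilde O\Big(\sum_j\frac{\min\{m,N_j\}}{\tau_j}+\eta^{-3}\Big)=\tilde O\big(T_p(m,\varepsilon)\big).\qquad∎
$$

### E.2 Proof of Corollary 4.2

Subtract constants so that $g_i(0)=0$, and sample $N=\lceil C\log(2d)/\varepsilon^2\rceil$ terms. By symmetrization, contraction, (13) and Markov's inequality, with probability $0.99$ the sampled objective is within $\varepsilon/4$ of the original everywhere on $\mathcal W$.

Write $g_i(a)=\max_{|s_i|\le1}\{s_ia-g_i^*(s_i)\}$. In (3), use the $2N$ matrices $\pm A_i$. At points of the form $y_{i,\pm}=(1\pm s_i/2)/(2N)$ with $|s_i|\le1$, define

$$
\psi(y)=\frac1{2N}\sum_ig_i^*(s_i),
$$

and set $\psi=+\infty$ elsewhere. These points have full support, and $F$ is half the sampled objective. Apply Theorem 4.1 with accuracy $\varepsilon/C$, followed by Markov's inequality. The cost is $\tilde O(N/\varepsilon+\varepsilon^{-3})=\tilde O(\varepsilon^{-3})$. ∎

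## F Proof of Theorem 5.1

**Lemma F.1.** *There is an absolute constant $C_0$ with the following property. Let $k$ be even, let $\gamma=1/(1000k)$, and let the integers $n,n_0$ satisfy*

$$
n\ge C_0k^2,\qquad k\ge C_0\log n,\qquad1\le n_0\le\frac{k^2}{C_0\log n}.
$$

*Suppose that, on every feasible system of $2n$ constraints of order $k$, an algorithm returns with probability at least $0.9$ a matrix $W\in\mathcal W$ such that*

1. *the average violation is at most $\gamma$, and*
2. *at most $n_0/20$ constraints are violated by more than $\gamma/4$.*

*Then its budget exceeds $nk/100$ products.*

### F.1 Proof of Lemma F.1

**The instances.** Let $\mathcal T$ be the space of traceless symmetric $k\times k$ matrices, with the Frobenius inner product. Its dimension $\nu$ lies in $[k^2/2,k^2]$. Let $G_1,\dots,G_n$ be independent standard Gaussian elements of $\mathcal T$, each multiplied by $\sigma=1/(8\sqrt k)$. For $S\subseteq[n]$ with $|S|\le n_0$, the instance $\mathcal I(S)$ consists of

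$$
\pm\langle B_i,W\rangle\le\gamma,\qquad B_i=G_i-4\gamma\,\mathbf 1_{\{i\in S\}}\,I,\qquad i=1,\dots,n.
$$

If $C_0$ is large, the following three properties hold together with probability at least $0.99$.

*(a) The matrices are normalized.* Gaussian concentration gives $\|G_i\|\le1/2$ except with probability $e^{-2k}$. A union bound gives $\|B_i\|\le1$ for all $i$.

*(b) The instance is feasible.* Consider the trace-one matrix

$$
W_S=\frac Ik+\frac{4\gamma}{\sigma^2\nu}\sum_{j\in S}G_j.
$$

Except with probability $e^{-2k}$, the sum has norm at most $\sqrt{n_0}/2\le k/2$. Since $\sigma^2\nu\ge k/128$, the second term then has norm at most $256\gamma<1/k$. Hence $W_S\succeq0$. Moreover,

$$
\frac{\langle B_i,W_S\rangle}{4\gamma}=\mathbf 1_{\{i\in S\}}\Big(\frac{\|G_i\|_F^2}{\sigma^2\nu}-1\Big)+\frac{\langle G_i,\sum_{j\in S\setminus\{i\}}G_j\rangle}{\sigma^2\nu}.
$$

The parenthesis has absolute value at most $1/8$, except with probability $2e^{-\nu/C}$. Given such a $G_i$, the last term is a centered Gaussian with variance at most $2n_0/\nu\le4/(C_0\log n)$. By a union bound, it has absolute value at most $1/8$ for all $i$. Thus $|\langle B_i,W_S\rangle|\le\gamma$.

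*(c) The constraints control every direction.* For all $Y\in\mathcal T$,

$$
\frac1n\sum_i|\langle G_i,Y\rangle|\ge\frac\sigma2\|Y\|_F.
$$

Indeed, for unit $Y$ the left side has mean $\sigma\sqrt{2/\pi}$. Symmetrization and contraction bound its expected largest deviation over the unit sphere by $4\sigma\sqrt{\nu/n}$. Markov's inequality completes the claim.

**Every successful output is close to $I/k$.** Condition 1 implies $\frac1n\sum_i|\langle B_i,W\rangle|\le3\gamma$. Therefore $\frac1n\sum_i|\langle G_i,W-I/k\rangle|\le7\gamma$. By (c),

$$
\|W-I/k\|_1\le\sqrt k\cdot\frac{14\gamma}\sigma=112\gamma k\le\frac18.\tag{15}
$$

**Two experiments.** Suppose the budget is at most $nk/100$. Draw $S$ uniformly among the sets of size $n_0-1$, and draw $i$ uniformly outside $S$. Experiment 0 runs the algorithm on $\mathcal I(S)$. Experiment 1 runs it on $\mathcal I(S\cup\{i\})$.

Given the instance and the run, $i$ is uniform on $n-n_0+1\ge n/2$ indices in Experiment 0, and on $n_0$ indices in Experiment 1. By (15) and condition 2, the event

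$$
\mathcal E=\big\{\|W-I/k\|_1\le1/8,\quad|\langle B_i,W\rangle|\le5\gamma/4\big\}
$$

has probability at least $1-0.01-0.1-0.05=0.84$ in each experiment. In Experiment 0, the expected number of products with $\pm B_i$ is at most $k/50$. So with probability at least $0.8$, the event $\mathcal E$ holds and there are at most $k/2$ such products.

**Coupling the experiments.** Fix $S$, $i$, the other matrices and the algorithm's random choices. We may assume that its queries to $B_i$ are orthonormal, since components along earlier queries give no new information. If it makes fewer than $k/2$, append further queries after it has chosen its output.

Let $v_1,\dots,v_{k/2}$ be the first $k/2$ queries, and let $\Pi_j$ project onto the orthogonal complement of $v_1,\dots,v_j$. After $j$ answers, the only unknown part of $B_i$ is $\Pi_jB_i\Pi_j$. Each query is determined by earlier answers, so each answer conditions an isotropic Gaussian on fixed linear measurements. By induction, the conditional law of the unknown part is

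$$
\frac{\operatorname{Tr}B_i-\sum_{l\le j}v_l^TB_iv_l}{k-j}\,\Pi_j+\sigma\Gamma_j,\tag{16}
$$

where $\Gamma_j$ is a standard traceless symmetric Gaussian on the range of $\Pi_j$.

The trace of $B_i$ is $0$ in Experiment 0 and $-4\gamma k$ in Experiment 1. For a common history, the next answer thus has the same covariance in both experiments. Its means differ by at most $8\gamma$, in the direction $v_{j+1}$. The component in that direction is independent of the others and has variance $\sigma^2(1-\frac1{k-j})\ge\sigma^2/2$. By the chain rule, the relative entropy between the two sequences of answers is at most

$$
\frac k2\cdot\frac{64\gamma^2}{\sigma^2}=2048\,\gamma^2k^2<0.003.
$$

By Pinsker's inequality, we can couple the sequences to agree with probability at least $0.96$. When they agree, use the same $\Gamma_{k/2}$ in (16). The two matrices then satisfy

$$
B_i^{(0)}-B_i^{(1)}=8\gamma\,\Pi_{k/2}.
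$$

With probability at least $1-0.2-0.16-0.04>0$, this identity holds, the two runs return the same $W$, and $\mathcal E$ holds in both. In that case

$$
\frac{5\gamma}2\ge\big\langle B_i^{(0)}-B_i^{(1)},W\big\rangle=8\gamma\langle\Pi_{k/2},W\rangle\ge8\gamma\Big(\frac12-\frac18\Big)=3\gamma,
$$

which is a contradiction. ∎

### F.2 Choice of Parameters

For $p<\infty$, let $\tau$ attain the maximum in (7). For $p=\infty$, let $\tau=\varepsilon$. Put

$$
N=\tau\,T_p(m,\varepsilon),\qquad L=\log N.
$$

Then $\varepsilon^{-2}\le N\le m$. For finite $p$, we also have $N\le\tau^{p-2}\varepsilon^{-p}$, so $L=O(p\log(1/\varepsilon))$. In every case, $L\to\infty$ and $\varepsilon L^3\to0$ as $\varepsilon\to0$.

Let $k$ be the least even integer that is at least $\max\{C_0L,\ 1/(\tau L^2)\}$, and let $\gamma=1/(1000k)$. For small $\varepsilon$, we have $k\le2/(\varepsilon L^2)\le d$ and $\gamma/(4\varepsilon)\ge L^2/8000>1$. Set

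$$
n_0=\Big\lfloor\frac{k^2}{C_0L}\Big\rfloor,\qquad
n=\Big\lfloor\min\Big\{\frac N2,\ \frac{n_0}{80}\Big(\frac\gamma{4\varepsilon}\Big)^p\Big\}\Big\rfloor,
$$

where the second entry is infinite if $p=\infty$. Both entries, divided by $k^2$, tend to infinity as $\varepsilon\to0$. Since $\log n\le L$, the hypotheses of Lemma F.1 hold.

Given a feasible system of $2n$ constraints of order $k$, we build an instance of (1) in two steps.

- **Dimension.** Replace each matrix $A$ by $A\oplus I_{d-k}$, which preserves feasibility. Map an output $W$ with diagonal blocks $W_{11},W_{22}$ to $W_{11}+\operatorname{Tr}(W_{22})I/k$. Since $\|A\|\le1$, no violation increases.
- **Number of constraints.** Repeat each constraint $\lfloor m/(2n)\rfloor\ge m/(4n)$ times, and fill the remaining positions with $0\le0$.

A product with a new matrix needs at most one product with an old one.

For finite $p$, an $(\varepsilon,p)$-solution gives violations $r_1,\dots,r_{2n}$ with $\sum_jr_j^p\le4n\varepsilon^p$. Their average is at most $2\varepsilon\le\gamma$, and at most $4n(4\varepsilon/\gamma)^p\le n_0/20$ of them exceed $\gamma/4$. For $p=\infty$, every violation is at most $\varepsilon<\gamma/4$. In both cases, Lemma F.1 requires more than $nk/100$ products.

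Finally, $L^{-2}\le k\tau=O(L)$. For finite $p$, this gives $n\ge N/L^{O(p)}$. For $p=\infty$, we have $n=\lfloor N/2\rfloor$. Hence

$$
nk=\tilde\Omega(N/\tau)=\tilde\Omega\big(T_p(m,\varepsilon)\big).\qquad∎
$$
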